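# Sharp Error Bounds for an Unstable Nash Equilibrium under Rare Payoff Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nash equilibrium can be unique and computable even though the composition of the best response functions repels every nearby strategy, as happens in the super monotone games of Caruso, Ceparano and Morgan. We ask how far Bayesian play can be from such an equilibrium when, with prior probability $\varepsilon$, some player has different payoffs. We consider smooth two-player games on Hilbert spaces, with payoffs concave and nondegenerate in the player's own strategy. Play is confined to a small ball around the equilibrium; for quadratic or strongly monotone games the ball need not be small.

Let $H$ be the derivative of the composition at the equilibrium. If $H$ has no spectrum in $[1,+\infty[$, the largest expected error over all information structures is $\varepsilon^{\vartheta+o(1)}$. The exponent $\vartheta\in\,]1/2,1]$ is an explicit function of the spectrum, and $\vartheta<1$ exactly when the spectral radius exceeds $1$. In that case, in finite dimension, the error has exact order $\varepsilon^{\vartheta}(\log 1/\varepsilon)^{m-1}$, where $m$ is the size of a Jordan block, and an electronic mail structure attains it. In contrast, the error does not tend to zero in a finite dimensional super monotone game that has a weighted potential, or whose first strategy space has odd dimension.

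**Keywords:** Nash equilibrium; super monotone operator; correlated equilibrium; robustness to incomplete information; electronic mail game; numerical range; error bound.

## 1 Introduction

For games with a continuum of strategies, uniqueness of the Nash equilibrium is usually derived from monotonicity of the marginal payoffs [16], or from a contraction property of the composition $\rho$ of the best response functions [12]. Caruso, Ceparano and Morgan found a third route, first for weighted potential games [3] and then in general [4] (see also [5]). They require $\rho$ to be *super monotone*, that is, strongly monotone with a constant greater than $1$. Best response iterations then diverge, but a non-convex combination of $\rho$ and the identity is a contraction. This gives uniqueness and error bounds of the usual form.

It is natural to ask whether such an equilibrium is as reliable a prediction as the equilibrium of a contraction. Suppose that, with prior probability $\varepsilon$, a player has other payoffs and so fails to best respond. If the players share their information, this costs an expected error $O(\varepsilon)$. If they do not, each reacts to the chance that the other has failed, to the chance that the other is so reacting, and so on. At every step the expansion of $\rho$ competes with the decay of the probabilities. We determine the outcome of this competition.

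The perturbations we use are those of Kajii and Morris [10], who proved that in a finite game the error tends to zero when the correlated equilibrium is unique. Einy, Haimanko and Lagziel [7] obtained the equivalence of the two properties under continuity assumptions. Uniqueness of the correlated equilibrium was proved by Neyman [15] for smooth strictly concave potentials and by Ui [18] under strict monotonicity. Weinstein and Yildiz [19] showed that, under a contraction condition, the effect of higher order beliefs decays exponentially with the order. For linear best responses, Miyashita and Ui [14] gave a numerical range condition for uniqueness under all information structures, and identified real eigenvalues not smaller than $1$ as an obstruction. Table 1 collects these results.

**Table 1: Closest earlier results**

| | Setting | Conclusion |
|---|---|---|
| [3, 4] | $\rho$ super monotone | uniqueness under complete information |
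| [15, 18] | concave potential, monotonicity | unique correlated equilibrium |
| [7, 10] | unique correlated equilibrium | the error tends to zero |
| [19] | contraction condition | decay in the order of beliefs |
| [14] | linear best responses | conditions for uniqueness under every information structure |

We know of no earlier determination of the rate at an unstable equilibrium, even for a zero-sum game on the real line. To state ours, put $\vartheta(0):=1$ and, for complex $z\neq0$,

$$
\vartheta(z):=\frac12+\frac12\,\inf_{a>1}\ \frac{\operatorname{arcosh}\dfrac{a+|z-a|}{|z|}}{\operatorname{arcosh}(2a-1)} .\tag{1}
$$

Let $H$ be the derivative of $\rho$ at the equilibrium, and let $\vartheta$ be the infimum of $\vartheta(z)$ over its spectrum. Assume the regularity conditions of Section 2.1, and assume that this spectrum misses $[1,+\infty[$. We prove that the worst expected error of play in a small ball is $\varepsilon^{\vartheta+o(1)}$ (Theorem 3.1). In finite dimension, when $\vartheta<1$, we determine it up to constant factors (Theorem 4.1). For instance, it has order $\varepsilon^{2/3}$ in a super monotone game with planar strategies, and order $\varepsilon^{3/4}$ in a scalar zero-sum game. On the other side, Theorem 2.1 shows that in finite dimension a real eigenvalue greater than $1$ generically prevents the error from vanishing.

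Several ingredients come from elsewhere. The reduction of $L^p$ estimates for symmetric Markov operators to a two-point space is taken from Kriegler [11] and from Haase, Kunstmann and Vogt [9]; see [6] for related spectral inclusions for products of conditional expectations. The extremal information structure is Rubinstein's [17]. The ellipses and polynomials attached to it are familiar from harmonic analysis on trees [8]. The degree argument in Section 2 follows the one used for sunspot equilibria in [2].

The material is arranged in three sections. Section 2 gives the assumptions and treats games in which the error does not vanish. Section 3 identifies the exponent in Hilbert spaces. Section 4 gives the exact order in finite dimension, with examples.

## 2 Perturbed equilibria and non-uniqueness

Let $\Gamma=\{2,X,Y,F,G\}$ be a game whose strategy sets $X,Y$ are nonzero separable real Hilbert spaces. Player 1 maximizes $F$ and player 2 maximizes $G$. Hilbert norms are written $|\cdot|$, derivatives are identified with gradients, and spectra $\sigma(\cdot)$ refer to complexifications.

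### 2.1 Assumptions

$(\mathscr A_1)$ The payoffs are twice continuously differentiable, $F$ is concave in $x$ and $G$ is concave in $y$. There is a Nash equilibrium, which we translate to $0$, at which $D_x^2F$ and $D_y^2G$ are invertible.

Define the normalized marginal payoffs

$$
\begin{aligned}
\phi_1(x,y)&:=[D_x^2F(0)]^{-1}D_xF(x,y)=x-Ay-n_1(x,y),\\
\phi_2(x,y)&:=[D_y^2G(0)]^{-1}D_yG(x,y)=y-Bx-n_2(x,y),
\end{aligned}
$$

where $A,B$ are bounded linear operators and $n_1,n_2$ vanish at $0$ together with their derivatives. By the Implicit Function Theorem, $A$ and $B$ are the derivatives at $0$ of the best response functions $r_1$ and $r_2$. With $\rho=r_1\circ r_2$, set

$$
H:=AB=D\rho(0),\qquad \vartheta:=\inf_{z\in\sigma(H)}\vartheta(z).
$$

Sections 3 and 4 use two more hypotheses.

$(\mathscr A_2)$ For some $\alpha\in\,]0,1]$, $|n_1(x,y)|+|n_2(x,y)|=O\big((|x|+|y|)^{1+\alpha}\big)$ near $0$.

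$(\mathscr A_3)$ $\sigma(H)\cap[1,+\infty[\;=\emptyset$.

Hypothesis $(\mathscr A_2)$ holds if the second derivatives of the payoffs are Hölder continuous near $0$.

We consider only radii $R>0$ such that $DF$ and $DG$ are bounded on $\{|x|,|y|\le R'\}$ for some $R'>R$. Every small radius has this property, and so does every radius if the dimension is finite or the payoffs are quadratic.

**Definition 2.1** An *information structure* is a probability space with two sub-$\sigma$-algebras $\mathcal F_1,\mathcal F_2$. A *profile* is a pair $w=(x,y)$ of random strategies, measurable with respect to $\mathcal F_1$ and $\mathcal F_2$ respectively. It is an *$\varepsilon$-perturbed equilibrium of radius $R$* if $|x|,|y|\le R$ and there are events $\Omega_i\in\mathcal F_i$, with $\mathbb P(\Omega_1\cup\Omega_2)\le\varepsilon$, such that

$$
\mathbb E[\phi_i(x,y)\mid\mathcal F_i]=0\quad\text{a.s. outside }\Omega_i,\qquad i=1,2.\tag{2}
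$$

The *error* $\operatorname{Err}_R(\varepsilon)$ is the supremum of $\mathbb E|x|+\mathbb E|y|$ over all information structures and all such equilibria.

**Remark 2.1** By concavity, (2) says that outside $\Omega_i$ player $i$ maximizes his conditional expected payoff over his whole strategy space. On $\Omega_i$ he may be given payoffs that make his action dominant. These are therefore Bayesian equilibria of elaborations in the sense of [10]. For $\varepsilon=0$ they are correlated equilibria [1].

**Definition 2.2** A radius $R$ is *admissible* if there is $C$ such that $\mathbb E|x|^2+\mathbb E|y|^2\le C\varepsilon$ for every $\varepsilon\geq0$ and every $\varepsilon$-perturbed equilibrium of radius $R$.

Proposition 3.2 will show that all small radii are admissible under $(\mathscr A_1)$–$(\mathscr A_3)$.

Let $Z$ be the complexification of $X\times Y$, and put $S(x,y):=(Ay,Bx)$. For $\mu\ne0$, block elimination shows that $\mu-S$ is invertible exactly when $K_\mu:=(\mu^2-H)^{-1}$ exists, and then

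$$
(\mu-S)^{-1}=\begin{pmatrix}\mu K_\mu&K_\mu A\\ BK_\mu&\mu^{-1}(I+BK_\mu A)\end{pmatrix}.\tag{3}
$$

So the nonzero points of $\sigma(S)$ are the square roots of those of $\sigma(H)$. In finite dimension, comparing the orders of the poles in (3) shows that the largest Jordan block of $S$ at $\mu$ has the same size as the largest one of $H$ at $\mu^2$. When the dimension is finite and $\vartheta<1$, we denote by $m$ the largest size of a Jordan block of $H$ at an eigenvalue $z$ with $\vartheta(z)=\vartheta$.

### 2.2 Non-uniqueness theorem

We first show how real eigenvalues greater than $1$ produce correlated equilibria.

**Theorem 2.1.** *Let $X,Y$ be finite dimensional, assume $(\mathscr A_1)$, and let $1\notin\sigma(H)$. Then $\operatorname{Err}_R(0)>0$ for every $R>0$ in each of the following cases:*

(i) *$H$ has a real eigenvalue $z>1$ of odd algebraic multiplicity;*

(ii) *$H$ has a real eigenvalue $z>1$ and $\Gamma$ is a weighted potential game;*

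(iii) *$\det(I-H)<0$, each payoff is strictly concave in its player's strategy, and the Nash equilibrium is unique.*

*In case (iii), $\mathbb E|x|^2+\mathbb E|y|^2$ takes every positive value on correlated equilibria with two signals per player.*

*Proof.* For $t\in[0,1]$, give the players signals $j,k\in\{\pm1\}$ with joint probabilities $(1+tjk)/4$. A profile $u=(x^+,x^-,y^+,y^-)$ is a correlated equilibrium if and only if $\Theta_t(u)=0$, where $\Theta_t$ has components

$$
\sum_k\frac{1+tjk}{2}\,\phi_1(x^j,y^k),\qquad \sum_j\frac{1+tjk}{2}\,\phi_2(x^j,y^k).
$$

In the coordinates $x^j=a+ja'$, $y^k=b+kb'$, the derivative $D\Theta_t(0)$ is $(I-S)\oplus(I-tS)$. Its determinant is $\det(I-H)\det(I-t^2H)$.

(i) This determinant has opposite signs at two values $t_0<z^{-1/2}<t_1$ in $]0,1[$. Hence $\Theta_{t_0}$ and $\Theta_{t_1}$ have different Brouwer degrees on every small ball about $0$. Some $\Theta_t$ must vanish on the boundary of that ball.

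(ii) If $P$ is a weighted potential, the zeros of $\Theta_t$ are the critical points of $\Pi_t(u)=\frac14\sum_{j,k}(1+tjk)P(x^j,y^k)$. The Hessian of $\Pi_t$ at $0$ is the direct sum of a fixed nondegenerate form in $(a,b)$ and the form

$$
P_{xx}(a',a')+2tP_{xy}(a',b')+P_{yy}(b',b').
$$

The latter is negative definite at $t=0$, degenerate at $t=z^{-1/2}$ and nondegenerate at $t=1$. Being affine in $t$, it cannot be negative definite at $t=1$.

We now apply a classical bifurcation theorem [13, Chapter 8]. Let $0$ be a critical point of every member of a $C^2$-continuous path of functions on a Euclidean space, nondegenerate at the two ends and with different Morse indices there. Then every neighbourhood of $0$ contains a nonzero critical point of some member. This proves (ii).

(iii) At a zero of $\Theta_1$, both $(x^+,y^+)$ and $(x^-,y^-)$ are Nash equilibria. At a zero of $\Theta_0$, strict concavity gives $x^+=x^-$ and $y^+=y^-$, and this pair is a Nash equilibrium. So both maps vanish only at $0$, and on every ball about $0$ their degrees are $+1$ and $-1$ respectively. Every sphere about $0$ therefore contains a zero of some $\Theta_t$. $\square$

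### 2.3 The class of super monotone games

Call $\Gamma$ a *super monotone game* if it satisfies the hypotheses of [4, Theorem 2.1]:

- the payoffs are $C^2$, and $D_x^2F$, $D_y^2G$ are everywhere invertible;
- $[D_x^2F]^{-1}D_yD_xF$ and $[D_y^2G]^{-1}D_xD_yG$ are uniformly bounded;
- best responses are single-valued, and $\rho$ is strongly monotone with a constant $\gamma>1$.

By that theorem, such a game has exactly one Nash equilibrium.

**Proposition 2.1.** *A super monotone game satisfies $(\mathscr A_1)$, and $\operatorname{Re}z\ge\gamma$ on $\sigma(H)$. If $X,Y$ are finite dimensional, and either $\dim X$ is odd or the game has a weighted potential, then $\operatorname{Err}_R(0)>0$ for every $R>0$.*

*Proof.* The largest spectral value of $D_x^2F$ is continuous, never zero, and nonpositive at a best response. It is therefore negative everywhere, and $F$ is strictly concave in $x$. The same argument applies to $G$. Differentiating the monotonicity inequality gives $(Hx,x)\ge\gamma|x|^2$, which yields the spectral inclusion.

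If $\dim X$ is odd, then $\det(I-H)<0$ and Theorem 2.1(iii) applies. If $P$ is a weighted potential, then $H=P_{xx}^{-1}P_{xy}P_{yy}^{-1}P_{yx}$ is the product of a definite matrix and a symmetric one. Its spectrum is real, and Theorem 2.1(ii) applies. $\square$

## 3 The exponent of the error

Assume $(\mathscr A_1)$–$(\mathscr A_3)$ throughout Sections 3 and 4, except in Example 4.3. The letters $c,C$ denote positive constants that depend neither on $\varepsilon$ nor on the information structure.

For a complex Hilbert space $V$, let

$$
\mathcal L^p(V):=L^p(\mathcal F_1;V)\times L^p(\mathcal F_2;V),\qquad \|(f,g)\|_p^p:=\mathbb E|f|^p+\mathbb E|g|^p .
$$

This is an $L^p$ space for a measure of total mass $2$, whose integral we write $\int$. In particular $\|u\|_p\le2\|u\|_r$ for $1\le p\le r$. The operator

$$
T(f,g):=\big(\mathbb E[g\mid\mathcal F_1],\ \mathbb E[f\mid\mathcal F_2]\big)
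$$

has norm at most $1$ and commutes with bounded operators on $V$.

We identify a profile $w=(x,y)$ with $((x,0),(0,y))\in\mathcal L^p(Z)$ and put

$$
L:=I-ST,\qquad N(w):=\big(\mathbb E[n_1(x,y)\mid\mathcal F_1],\ \mathbb E[n_2(x,y)\mid\mathcal F_2]\big).
$$

The operator $L$ is real. It commutes with the projection that keeps the $X$-part of $f$ and the $Y$-part of $g$. Hence $L^{-1}$, when it exists, maps profiles to profiles. Every $\varepsilon$-perturbed equilibrium of radius $R$ satisfies

$$
Lw=N(w)+d,\qquad \|d\|_\infty\le C,\qquad \|d\|_p^p\le C\varepsilon,\tag{4}
$$

where $d$ is the pair of conditional expectations in (2). Moreover, $(\mathscr A_2)$ gives, for profiles bounded by $R$,

$$
\|N(w)\|_p\le C\|w\|_{(1+\alpha)p}^{1+\alpha}\le C\|w\|_\infty^\alpha\|w\|_p,\qquad 1\le p\le\infty.\tag{5}
$$

### 3.1 Spectral regions and upper bounds

For $1<p\le2$, put $\kappa:=2/p-1\in[0,1[$. For $s\ge0$ and complex $\omega$ with $|\omega|\le1$, define

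$$
\Lambda_p(s,\omega):=\frac{e^{\kappa s}\omega+e^{-\kappa s}\bar\omega}{2\cosh s}.
$$

For fixed $s$, these points fill an ellipse $\mathcal E_p(s)$ with semi-axes $\cosh\kappa s/\cosh s$ and $\sinh\kappa s/\cosh s$. Let $W_p:=\bigcup_{s\ge0}\mathcal E_p(s)$, so that $W_2=[-1,1]$. The next lemma links these sets to formula (1).

**Lemma 3.1.** *Let $1<p\le 2$, $\lambda\in\mathbb C\setminus[-1,1]$ and $z=\lambda^{-2}$.*

(i) *$W_p$ is compact and convex.*

(ii) *$\lambda\in W_p$ if and only if $\vartheta(z)\le1/p$. Moreover $1/2<\vartheta(z)\le1$, and $\vartheta(z)<1$ if and only if $|z|>1$.*

(iii) *For $p<2$, we have $\vartheta(z)=1/p$ if and only if $\lambda\in\partial W_p$. In that case there is an angle $\varphi$ such that $\operatorname{Re}(e^{-i\varphi}\Lambda_p)$ has a unique maximizer $(s_0,\omega_0)$, and*

$$
\Lambda_p(s_0,\omega_0)=\lambda,\qquad s_0>0,\qquad|\omega_0|=1 .
$$

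*Furthermore, $\operatorname{dist}(\lambda,W_r)\ge c\,(r-p)$ for $r>p$ close to $p$.*

*Proof.* (i) The ellipses shrink to $0$ as $s\to\infty$, so $W_p$ is compact. Let $p<2$. The square of the support function of $\mathcal E_p(s)$ in the direction $e^{i\varphi}$ is

$$
k_p(s)=\frac{\sinh^2\kappa s+\cos^2\varphi}{\cosh^2s}.
$$

For $s>0$, the derivative $k_p'(s)$ has the sign of $\psi(s)-\cos^2\varphi$, where

$$
\psi(s):=\frac\kappa2\sinh(2\kappa s)\coth s-\sinh^2\kappa s.\tag{6}
$$

Since $\kappa\tanh2s<\tanh2\kappa s$, we have

$$
\psi'(s)=\frac{\kappa}{2\sinh^2s}\big(\kappa\cosh2\kappa s\,\sinh2s-\sinh2\kappa s\,\cosh2s\big)<0 .
$$

Thus $k_p$ has a unique maximizer $s_0\ge0$. If $s_0>0$, the ellipse is nondegenerate. If $s_0=0$, then $\cos\varphi\neq0$. In both cases $\operatorname{Re}(e^{-i\varphi}\Lambda_p)$ has a unique maximizer $(s_0,\omega_0)$, and $|\omega_0|=1$.

Consequently every support line of the convex hull of $W_p$ touches the hull at a single point, which belongs to $W_p$. So $W_p$ contains the boundary of its convex hull. As it is star-shaped about $0$, it is convex.

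(ii) Write $\lambda\cosh s=\cosh(h+i\theta)$ with $h=h(s)\geq0$. The function $h$ is continuous and positive on $[0,\infty[$, and $\lambda\in\mathcal E_p(s)$ exactly when $h(s)\le\kappa s$. With $a=\cosh^2s$,

$$
\cosh2h=|\lambda^2a|+|\lambda^2a-1|=\frac{a+|z-a|}{|z|},\qquad\cosh2s=2a-1 .
$$

Therefore $2\vartheta(z)-1=\inf_{s>0}h(s)/s$.

This ratio tends to $+\infty$ as $s\to0$, and $h(s)=s+\log|\lambda|+o(1)$ as $s\to\infty$. So the infimum lies in $]0,1]$, is attained if it is less than $1$, and is less than $1$ if $|\lambda|<1$. This gives the equivalence and the bounds. Finally, if $\vartheta(z)<1$, then $\lambda$ lies in an ellipse with $s>0$ and $\kappa<1$, so $|\lambda|<1$.

(iii) If $\vartheta(z)<1/p$, then $h(s)<\kappa s$ for some $s$, and $\lambda$ is interior to $W_p$. Conversely, if $\lambda$ is interior, then $t\lambda\in\mathcal E_p(s)$ for some $t>1$ and $s>0$, and so $h(s)<\kappa s$. Together with (ii), this proves the equivalence.

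Take a support direction $e^{i\varphi}$ at $\lambda$. The proof of (i) supplies $(s_0,\omega_0)$, and $s_0>0$ because $\lambda\notin[-1,1]$. As $r\downarrow p$, the functions $k_r$ converge uniformly to $k_p$, so their maximizers $s_r$ tend to $s_0$. Hence

$$
k_p(s_0)-k_r(s_r)\ge k_p(s_r)-k_r(s_r)\ge c\,(r-p).
$$

Both support values are at most $1$, so they too differ by at least $c(r-p)$. $\square$

The set $\Sigma:=\{1/\mu:\mu\in\sigma(S),\ \mu\neq0\}$ is closed, and it misses $[-1,1]$ by $(\mathscr A_3)$. If $\vartheta<1$, the compact sets $\Sigma\cap W_p$ with $1<p<1/\vartheta$ are nonempty and nested, so they have a common point. Thus the infimum defining $\vartheta$ is always attained. It follows that $1/2<\vartheta\le1$, with $\vartheta<1$ exactly when the spectral radius of $H$ exceeds $1$. We put

$$
p_*:=1/\vartheta\in[1,2[ .
$$

**Lemma 3.2.** *For $1<p\le2$, $\lambda\in\mathbb C$ and $u\in\mathcal L^p(V)$,*

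$$
\operatorname{dist}(\lambda,W_p)\,\|u\|_p^p\le\int|u|^{p-1}\,|(T-\lambda)u| .\tag{7}
$$

*Proof.* For $a,b\in V$ and $p\geq1$, let

$$
\Phi_p(a,b):=|a|^{p-2}\langle b-\lambda a,a\rangle+|b|^{p-2}\langle a-\lambda b,b\rangle .
$$

The inner product is linear in its first argument. The first term is read as zero if $a=0$, and the second if $b=0$. For $u=(f,g)$, conditioning each term gives

$$
|\mathbb E\,\Phi_p(f,g)|\le\int|u|^{p-1}|(T-\lambda)u| .\tag{8}
$$

The function $\Phi_p$ is symmetric. For $p>1$ and $0<|a|\le|b|$, write $|b|/|a|=e^{2s/p}$ and $\omega=\langle b,a\rangle/(|a||b|)$. Then

$$
\Phi_p(a,b)=(|a|^p+|b|^p)\big(\Lambda_p(s,\omega)-\lambda\big).\tag{9}
$$

For $a=0$, this identity holds with $s=\omega=0$. Since $W_p$ is compact and convex, $\mathbb E\,\Phi_p(f,g)=\|u\|_p^p(\lambda'-\lambda)$ for some $\lambda'\in W_p$. Now use (8). $\square$

**Proposition 3.1.** *Let $1<p\le2$, and let $S_0$ be a bounded operator on $V$ such that $1\notin\mu W_p$ for all $\mu\in\sigma(S_0)$. Then $I-S_0T$ is invertible on $\mathcal L^p(V)$, with a bound independent of the information structure. In particular,*

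$$
\|L^{-1}e\|_p\le C_p\|e\|_p\qquad\text{for }p_*<p\le2.\tag{10}
$$

*Proof.* By (7) and Hölder's inequality, $\|(T-\lambda)u\|_p\ge\operatorname{dist}(\lambda,W_p)\|u\|_p$. Boundary points of a spectrum are approximate eigenvalues, and $\mathbb C\setminus W_p$ is connected and unbounded. Hence $\sigma(T)\subseteq W_p$.

On the open set $U:=\{\mu:1\notin\mu W_p\}$, the function $(I-\mu T)^{-1}$ is therefore analytic, with norm at most $1/\operatorname{dist}(1,\mu W_p)$. Fix a contour surrounding $\sigma(S_0)$ in $U$. The identity $I-S_0T=(I-\mu T)+(\mu-S_0)T$ and Cauchy's theorem give

$$
(I-S_0T)^{-1}=\frac1{2\pi i}\oint(\mu-S_0)^{-1}(I-\mu T)^{-1}\,d\mu .
$$

The contour does not depend on the information structure, so the bound is uniform. For $S_0=S$ and $p>p_*$, the hypothesis holds by Lemma 3.1(ii). $\square$

By injectivity, the inverses in (10) for different $p$ agree on bounded $e$.

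**Proposition 3.2.**

(i) *Every sufficiently small radius is admissible.*

(ii) *Every radius allowed in Section 2.1 is admissible if the payoffs are quadratic, or if there are $\beta_1,\beta_2,c>0$ such that*

$$
\beta_1(D_xF(x,y),x)+\beta_2(D_yG(x,y),y)\le-c\,(|x|^2+|y|^2)\quad\text{for all }x,y.\tag{11}
$$

(iii) *If $R$ is admissible and $p>p_*$, every $\varepsilon$-perturbed equilibrium of radius $R$ satisfies $\|w\|_p^p\le C\varepsilon$.*

*Proof.* (i) For small $R$, (4), (5) and (10) give $\|w\|_2\le CR^\alpha\|w\|_2+C\sqrt\varepsilon$, with $C$ independent of $R$. The first term can be absorbed.

(ii) For quadratic payoffs $N=0$, and the same argument works for every $R$. Under (11), take expectations. By (2), only $\Omega_1$ and $\Omega_2$ contribute to the left side, which is therefore $O(\varepsilon)$.

(iii) For $p\geq2$, use admissibility and the boundedness of $w$. For $p<2$ and any $\eta>0$, on the ball of radius $R$ we have

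$$
|n_1|+|n_2|\le\eta\,(|x|+|y|)+C_\eta(|x|+|y|)^{2/p}.
$$

Hence $\|w\|_p\le C\eta\|w\|_p+C_\eta'\|w\|_2^{2/p}+C\varepsilon^{1/p}$. Choose $\eta$ small. $\square$

**Remark 3.1** Inequality (11) holds in strongly monotone games, in particular in strongly concave-convex zero-sum games. It also implies $(\mathscr A_3)$. Indeed, let $Q=-\operatorname{diag}(\beta_1D_x^2F(0),\beta_2D_y^2G(0))$. Both $Q$ and $Q(I-S)$ are coercive, so $I-tS$ is invertible for every $t\in[0,1]$.

### 3.2 The electronic mail structure

Fix $q>1$ and $n\ge2$. The states are $0,\dots,n-1$, and state $k$ has probability proportional to $q^{-k}$. Consider the cells

$$
I_0=\{0\},\qquad I_k=\{k-1,k\}\quad(0<k<n),\qquad I_n=\{n-1\}.
$$

The even cells form the partition of player 1, and the odd cells that of player 2. An element of $\mathcal L^p(V)$ is then a sequence $(u_k)_{k=0}^n$, with

$$
(Tu)_0=u_1,\qquad(Tu)_k=\frac{qu_{k-1}+u_{k+1}}{q+1}\quad(0<k<n),\qquad(Tu)_n=u_{n-1}.
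$$

The least likely cell is $I_n$, whose probability $\varepsilon_n$ has order $q^{-n}$. Consequently

$$
\|u\|_\infty\le\varepsilon_n^{-1/p}\|u\|_p,\qquad\|u\|_1\ge(1-1/q)\,|u_0| .\tag{12}
$$

Only the last cell will be perturbed. We treat the linearized game first.

**Lemma 3.3.** *Let $\vartheta<1$. There is $q>1$ such that, for all large $n$, some profile $d$ supported on the last cell satisfies*

$$
\|d\|_\infty\le1,\qquad\|L^{-1}d\|_1\ge c\,\varepsilon_n^\vartheta .
$$

*In finite dimension, $q$ and $d$ can be chosen so that $\|L^{-1}d\|_1\ge c\,n^{m-1}\varepsilon_n^\vartheta$.*

*Proof.* It suffices to find $u\in\mathcal L^2(Z)$ such that $Lu$ is supported on the last cell and bounded uniformly in $n$, while the $X$-part of $u_0$ has the required size. One then projects onto complex profiles, takes a real or imaginary part, rescales, and uses (12).

Choose $\mu\in\sigma(S)$ with $\vartheta(\mu^2)=\vartheta$, and put $\lambda=1/\mu$. Apply Lemma 3.1(iii) with $p=p_*$, and set $q=e^{2s_0}$. Then $\lambda\cosh s_0=\cosh\xi$ with $\operatorname{Re}\xi=(2\vartheta-1)s_0>0$. Define polynomials by

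$$
\pi_0=1,\qquad\pi_1(\lambda)=\lambda,\qquad\pi_{k+1}(\lambda)=(q+1)\lambda\,\pi_k(\lambda)-q\,\pi_{k-1}(\lambda),
$$

so that $(T\pi)_k=\lambda\pi_k$ for $k<n$. The roots of $t^2-(q+1)\lambda t+q$ are $t_\pm=e^{s_0\pm\xi}$, and $|t_-|<|t_+|=q^\vartheta$. We have

$$
\pi_k(\lambda)=b_+t_+^k+b_-t_-^k,\tag{13}
$$

where $t_\pm$ and $b_\pm$ are analytic near the chosen $\lambda$.

*General case.* Since $W_{p_*}$ is star-shaped, we may take $\mu$ to be the farthest point of $\sigma(S)$ on its ray. It is then an approximate eigenvalue, so there are unit vectors $\zeta_j$ with $(S-\mu)\zeta_j\to0$. Their $X$-parts stay away from zero for large $j$, because the $Y$-part equals $\lambda B$ times the $X$-part, up to $o(1)$.

Set $u^j_k=q^{-\vartheta n}\pi_k(\lambda)\zeta_j$ and $d^j=(I-\mu T)u^j$. Then $d^j$ is supported on the last cell, and it is bounded uniformly in $n$ and $j$ by (13). For fixed $n$, we have $L^{-1}d^j-u^j\to0$ as $j\to\infty$. Since $u_0^j=q^{-\vartheta n}\zeta_j$, the choice $u=L^{-1}d^j$ works for large $j$.

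*Finite dimension.* Choose instead $\mu$ with $\vartheta(\mu^2)=\vartheta$ and a Jordan block of size $m$. On its generalized eigenspace, write $M:=S^{-1}=\lambda+K$, where $K^m=0$. Pick $\zeta$ with $K^{m-1}\zeta\ne0$, and put

$$
u_k:=\pi_k(M)\,t_+(M)^{-n}\zeta .
$$

Then $(Tu)_k=Mu_k$, and so $(Lu)_k=0$, for $k<n$. By (13) and $|t_-|<|t_+|$, the vectors $u_{n-1}$ and $u_n$ are bounded uniformly in $n$. Finally, as $n\to\infty$,

$$
\frac{t_+(\lambda)^n}{n^{m-1}}\,u_0\longrightarrow\frac1{(m-1)!}\Big(-\frac{t_+'(\lambda)}{t_+(\lambda)}\Big)^{m-1}K^{m-1}\zeta .
$$

Here $t_+'(\lambda)\ne0$, because $t_++q/t_+=(q+1)\lambda$. The limit is thus an eigenvector of $S$ for a nonzero eigenvalue, so its $X$-part is nonzero. $\square$

The next lemma passes from the linearized game to $\Gamma$, uniformly in $n$.

**Lemma 3.4.** *Let $p_*<p\le2$ and $R>0$. There is $\delta_0>0$, independent of $n$, with the following property. If $d$ is a profile supported on the last cell, $\|d\|_\infty\le1$ and $0<\delta\le\delta_0$, then some $\varepsilon_n$-perturbed equilibrium $w$ of radius $R$ satisfies*

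$$
w=\delta L^{-1}d+L^{-1}N(w),\qquad\|w\|_p\le2C_p\delta\,\varepsilon_n^{1/p},\qquad\|w\|_\infty\le2C_p\delta.\tag{14}
$$

*Proof.* On the ball of profiles with $\|w\|_p\le2C_p\delta\varepsilon_n^{1/p}$, (12) gives $\|w\|_\infty\le2C_p\delta$. The derivatives of $n_1,n_2$ are continuous and vanish at $0$. So for small $\delta_0$, the map $L^{-1}N$ is $\frac12$-Lipschitz on this ball, and $2C_p\delta\le R$.

Since $\|\delta L^{-1}d\|_p\le C_p\delta\varepsilon_n^{1/p}$, the contraction principle gives (14). As $Lw-N(w)=\delta d$, condition (2) holds on every cell but the last. $\square$

### 3.3 Exponent theorem

**Theorem 3.1.** *Assume $(\mathscr A_1)$–$(\mathscr A_3)$, and let $R$ be admissible. Then*

$$
\lim_{\varepsilon\to0^+}\frac{\log\operatorname{Err}_R(\varepsilon)}{\log\varepsilon}=\vartheta=\min_{z\in\sigma(H)}\vartheta(z)\in\,]1/2,1].
$$

*We have $\vartheta<1$ if and only if the spectral radius of $H$ exceeds $1$. If the spectral radius is less than $1$, then $c\varepsilon\le\operatorname{Err}_R(\varepsilon)\le C\varepsilon$ for $0<\varepsilon\le1$.*

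*Proof.* The assertions about the value of $\vartheta$ were proved after Lemma 3.1. Proposition 3.2(iii) gives $\operatorname{Err}_R(\varepsilon)\le C\varepsilon^{1/p}$ for every $p>p_*$.

Letting both players deviate on a commonly known event of probability $\varepsilon$ gives $\operatorname{Err}_R(\varepsilon)\ge R\varepsilon$. This settles the limit when $\vartheta=1$.

Let $\vartheta<1$, and fix $p\in\,]p_*,2]$. Lemmas 3.3 and 3.4, with (5) and (10), give

$$
\operatorname{Err}_R(\varepsilon_n)\ge c\,\delta\,\varepsilon_n^\vartheta-C\,\delta^{1+\alpha}\varepsilon_n^{1/p}.
$$

Take $\delta^\alpha=c'\varepsilon_n^{\vartheta-1/p}$ with $c'$ small. Then

$$
\operatorname{Err}_R(\varepsilon_n)\ge c\,\varepsilon_n^{\vartheta+(\vartheta-1/p)/\alpha}.
$$

The error is nondecreasing in $\varepsilon$, and $\varepsilon_n$ has order $q^{-n}$, so this bound extends to all small $\varepsilon$. Letting $p\downarrow p_*$ gives the limit.

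Finally, if the spectral radius of $H$ is less than $1$, then $\sum_k\|S^k\|<\infty$. The Neumann series shows that (10) also holds for $p=1$. By (4), (5) and Proposition 3.2(iii), $\|w\|_1\le C\big(\|w\|_{1+\alpha}^{1+\alpha}+\varepsilon\big)\le C\varepsilon$. $\square$

**Remark 3.2** By Proposition 2.1, every super monotone game satisfying $(\mathscr A_2)$ and $(\mathscr A_3)$ has $1/2<\vartheta<1$. On admissible balls its error vanishes, but more slowly than for a contraction, by a power of $\varepsilon$.

## 4 The exact order in finite dimension

In this section $X,Y$ are finite dimensional and $\vartheta<1$. Estimate (10) is not available at $p=p_*$, and removing the $o(1)$ from the exponent requires a substitute for it.

### 4.1 Estimates at the critical exponent

At the critical exponent, the two-point inequality behind Lemma 3.2 degenerates only on a cone. The function $\Phi_1$ does not degenerate there, so we combine the two.

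**Lemma 4.1.** *Let $1<p<2$ and $\lambda\in\partial W_p\setminus[-1,1]$. For every $u\in\mathcal L^p(\mathbb C)$,*

$$
\|u\|_1\le C\Big(\int|u|^{p-1}|(T-\lambda)u|\Big)^{1/p}+C\,\|(T-\lambda)u\|_1 .
$$

*Proof.* Take $\varphi,s_0,\omega_0$ from Lemma 3.1(iii), and put $t:=e^{2s_0/p}\omega_0$, so that $|t|>1$. By (9), the function $\Psi_p:=-\operatorname{Re}(e^{-i\varphi}\Phi_p)$ is nonnegative on $\mathbb C^2$. It is continuous, homogeneous of degree $p$, and vanishes only on the cone

$$
\mathcal C:=\{b=ta\}\cup\{a=tb\}.
$$

On $\mathcal C$ we have $\Phi_1(a,b)=(|a|+|b|)(\beta-\lambda)$, where

$$
\beta=\frac{t+|t|\,t^{-1}}{1+|t|},\qquad\text{while}\qquad\lambda=\frac{t+|t|^p\,t^{-1}}{1+|t|^p}.
$$

These are different convex combinations of the distinct points $t$ and $t^{-1}$, so $\beta\ne\lambda$.

Put $\Psi_1:=2\operatorname{Re}\big(\Phi_1/(\beta-\lambda)\big)$. This function is homogeneous of degree $1$ and bounded in modulus by $C_0(|a|+|b|)$. It is continuous near $\mathcal C\setminus\{0\}$ and equals $2(|a|+|b|)$ on $\mathcal C$.

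On the compact set $|a|+|b|=1$, we thus have $\Psi_1\ge1$ in an open neighbourhood of $\mathcal C$, and $\Psi_p\geq c$ outside it. Hence $C_1\Psi_p+\Psi_1\ge1$ on this set for some $C_1$. It follows that, for every $\tau>0$,

$$
|a|+|b|\le C_1\tau^{1-p}\Psi_p(a,b)+\Psi_1(a,b)+(C_0+1)\tau .
$$

Indeed, homogeneity gives this when $|a|+|b|\ge\tau$, and the bound on $\Psi_1$ gives it otherwise. Substitute $(a,b)=u$, take expectations, apply (8) with exponents $p$ and $1$, and minimize over $\tau$. $\square$

**Proposition 4.1.** *Fix $1\le p_0<p_*$. If $0<\varepsilon\le1/2$ and $e\in\mathcal L^\infty(Z)$ satisfies $\|e\|_\infty\le1$ and $\|e\|_{p_0}^{p_0}\le\varepsilon$, then*

$$
\|L^{-1}e\|_1\le C\,\varepsilon^\vartheta(\log1/\varepsilon)^{m-1}.
$$

*Proof.* Write $p=p_*$, $\ell=\log(1/\varepsilon)$ and $v=L^{-1}e$. By (10), we may assume that $\varepsilon$ is small. Note that $\|e\|_b\le\varepsilon^{1/b}$ for every $b\ge p_0$.

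Split $Z$ into the generalized eigenspaces of $S$. Where $1\notin\mu W_p$, Proposition 3.1 applies with exponent $p$. It bounds the corresponding component of $v$ by $C\|e\|_p\le C\varepsilon^\vartheta$.

For every other eigenvalue, $\vartheta(\mu^2)=\vartheta$, so $\lambda=1/\mu$ lies in $\partial W_p\setminus[-1,1]$. In a Jordan basis for $S^{-1}$, the equation $Lv=e$ splits into scalar chains of length at most $m$:

$$
(T-\lambda)v_j=v_{j-1}+e_j,\qquad v_0=0,\qquad|e_j|\le C|e| .
$$

We estimate each chain in three steps.

1. Choose $p_1\in\,]p,2]$ close to $p$. For $r\in[p,p_1]$, define $b$ by $1/b=1-(r-1)/p_1$. Since $b\to p$ as $p_1\to p$, we can fix $p_1$ so that $b\ge p_0$ for all these $r$. Hölder's inequality and (10) give, uniformly in $r$,

$$
\int|v_j|^{r-1}|e_j|\le\|v_j\|_{p_1}^{r-1}\|e_j\|_b\le C\varepsilon.\tag{15}
$$

2. Take $r=p+1/\ell$. By Lemma 3.1(iii), (7) and (15),

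$$
\frac c\ell\,\|v_j\|_r^r\le\|v_j\|_r^{r-1}\|v_{j-1}\|_r+C\varepsilon .
$$

Therefore $\|v_j\|_r\le C\ell\|v_{j-1}\|_r+C(\ell\varepsilon)^{1/r}$. Since $0\le1/p-1/r\le1/\ell$, we have $(\ell\varepsilon)^{1/r}\le C(\ell\varepsilon)^{1/p}$. By induction,

$$
\|v_j\|_p\le2\|v_j\|_r\le C\ell^{j-1}(\ell\varepsilon)^{1/p}.
$$

3. Combining this with (15) at $r=p$, we get

$$
\int|v_j|^{p-1}|(T-\lambda)v_j|\le\|v_j\|_p^{p-1}\|v_{j-1}\|_p+C\varepsilon\le C\ell^{(j-1)p}\varepsilon .
$$

Lemma 4.1 now gives $\|v_j\|_1\le C\ell^{j-1}\varepsilon^\vartheta+C\|v_{j-1}\|_1+C\|e\|_1$. As $\|e\|_1\le2\varepsilon^\vartheta$, another induction yields $\|v_j\|_1\le C\ell^{j-1}\varepsilon^\vartheta$. $\square$

### 4.2 Error bounds and rates of convergence

**Theorem 4.1.** *Let $X,Y$ be finite dimensional, assume $(\mathscr A_1)$–$(\mathscr A_3)$, and suppose that the spectral radius of $H$ exceeds $1$. For every admissible $R$, there are $c,C>0$ such that, for all small $\varepsilon>0$,*

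$$
c\,\varepsilon^\vartheta\Big(\log\frac1\varepsilon\Big)^{m-1}\le\operatorname{Err}_R(\varepsilon)\le C\,\varepsilon^\vartheta\Big(\log\frac1\varepsilon\Big)^{m-1}.
$$

*The lower bound is achieved on electronic mail structures with a fixed ratio $q$ and a single perturbed cell.*

*Proof.* Choose $p_0\in[1,p_*[$ such that $r:=(1+\alpha)p_0>p_*$.

For the upper bound, let $w$ be an $\varepsilon$-perturbed equilibrium of radius $R$, and put $e=N(w)+d$ as in (4). By (5) and Proposition 3.2(iii),

$$
\|e\|_\infty\le C,\qquad\|e\|_{p_0}^{p_0}\le C\big(\|w\|_r^r+\varepsilon\big)\le C\varepsilon .
$$

Since $w=L^{-1}e$, Proposition 4.1, applied to a constant multiple of $e$, gives the claim.

For the lower bound, fix $p$ with $p_*<p\le\min\{r,2\}$. Take $d$ from the second part of Lemma 3.3, and $w$ from Lemma 3.4. By (14), $\|w\|_r^r\le C\delta^r\varepsilon_n$. By (5), for a suitable $C$, the profile $N(w)/(C\delta^{1+\alpha})$ satisfies the hypotheses of Proposition 4.1 with $\varepsilon=\varepsilon_n$. Since $\log(1/\varepsilon_n)$ has order $n$,

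$$
\|w\|_1\ge\delta\|L^{-1}d\|_1-\|L^{-1}N(w)\|_1\ge\big(c\,\delta-C\delta^{1+\alpha}\big)\,n^{m-1}\varepsilon_n^\vartheta .
$$

Fix $\delta$ small, independently of $n$. For a general small $\varepsilon$, use the least $n$ with $\varepsilon_n\le\varepsilon$. $\square$

**Example 4.1** Let $X=Y=\mathbb C\simeq\mathbb R^2$ and

$$
F(x,y)=-|x-zy|^2,\qquad G(x,y)=-|y-x|^2,\qquad z=\tfrac{27}4e^{i\pi/3}.
$$

This game is super monotone with $\gamma=27/8$, and $H$ has the simple eigenvalues $z$ and $\bar z$.

Take $p=3/2$, $e^{2s}=8$ and $\omega=e^{i\pi/3}$. Then $\lambda=\Lambda_p(s,\omega)=(3+i\sqrt3)/9$, and $\lambda^{-2}=\bar z$. The normal to $\mathcal E_p(s)$ at $\lambda$ is parallel to $(1,3\sqrt3)$, so $\cos^2\varphi=1/28$. Formula (6) gives $\psi(s)=1/28$ as well, so $\lambda\in\partial W_{3/2}$. Thus $\vartheta=2/3$, and for every $R>0$ the error has exact order $\varepsilon^{2/3}$. It is attained with $q=8$.

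**Example 4.2** Let $X=Y=\mathbb R$, $b>1$ and

$$
F(x,y)=-G(x,y)=-\tfrac12x^2-x^4+bxy+\tfrac12y^2+y^4 .
$$

Here $H=-b^2$, and every radius is admissible by (11). By Lemma 3.1(iii), the exponent is determined by

$$
\frac1b=\max_{s>0}\frac{\sinh((2\vartheta-1)s)}{\cosh s}.
$$

As $b$ varies, every exponent in $]1/2,1[$ occurs. For $b^2=8$, the error has exact order $\varepsilon^{3/4}$.

In finite dimension, Theorems 2.1 and 3.1 together cover every game satisfying $(\mathscr A_1)$ and $(\mathscr A_2)$ for which $1\notin\sigma(H)$ and the real eigenvalues greater than $1$ are simple. We do not determine the error in all the remaining cases. The last example shows that, in those cases, $H$ alone does not even decide whether it vanishes.

**Example 4.3** Let $X=Y=\mathbb C$, $F(x,y)=-|x-r(y)|^2$ and $G(x,y)=-|y-r(x)|^2$, where

$$
r(y)=2e^{i\theta(y)}y,\qquad\theta(y)=\frac{\eta|y|^2}{1+|y|^2},\qquad0\le\eta<\pi .
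$$

For every $\eta$ we have $H=4I$. If $\eta=0$, the game has a potential, and $\operatorname{Err}_R(0)>0$ by Theorem 2.1(ii).

Let $\eta>0$. By (2), every $\varepsilon$-perturbed equilibrium of radius $R$ satisfies

$$
\mathbb E\big[r(x)\bar x+r(y)\bar y\big]=2\operatorname{Re}\,\mathbb E\big[r(x)\overline{r(y)}\big]+O(\varepsilon).
$$

Taking imaginary parts gives $\mathbb E\big[|x|^2\sin\theta(x)+|y|^2\sin\theta(y)\big]=O(\varepsilon)$. Hence $\mathbb E|x|^4+\mathbb E|y|^4=O(\varepsilon)$, and $\operatorname{Err}_R(\varepsilon)=O(\varepsilon^{1/4})$.
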